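# Sample Compression Risk Bounds with a Separate Compression Set for Each Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the sample compression risk bound of Marchand and Sokolova to classifiers that may depend on every training example, as long as each single prediction rests on few of them. The new bound holds for i.i.d. examples and losses in $[0,1]$. It contains both their bound and the risk bound of Campi and Garatti for stable compression.

Suppose that each prediction is unchanged by deleting examples, provided we keep the compression set and at most $d$ further examples that may vary with the input. Then the risk exceeds the leave-one-out error by $O(\sqrt{(d+1)\Lambda/n})$. Here $n$ is the number of examples outside the compression set, and $\Lambda$ is the usual cost of the compression set, the message and the confidence. For $d\ge1$, small failure probabilities, and compression sets of at most an eighth of the sample, this width is optimal up to a constant factor. We apply the bound to decision lists with arbitrarily long ranked tails and to nearest neighbour rules in arbitrary metric spaces.

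**Keywords:** sample compression, risk bounds, stable compression, leave-one-out error, decision list machines, nearest neighbours

## 1. Introduction

Marchand and Sokolova (2005) analysed the decision list machine (DLM) with a risk bound for classifiers that can be rebuilt from a message $\sigma$ and a compression set $z_{\mathbf i}$ taken from $m$ training examples. Put $n=m-|\mathbf i|$ and

$$
\Lambda=\ln\binom m{|\mathbf i|}+\ln\frac1{P_{\mathcal M(z_{\mathbf i})}(\sigma)}+\ln\frac1{\zeta(|\mathbf i|)\,\delta},
\tag{1}
$$

where $P_{\mathcal M(z_{\mathbf i})}$ is a distribution of messages and $\zeta$ is a distribution of sizes. Their Theorem 1, which we call the *MS bound*, takes for $\zeta$ the function $\zeta_0(a)=6/(\pi^2(a+1)^2)$. With probability at least $1-\delta$, every such classifier with $j<n$ errors outside its compression set then has risk at most

$$
1-\exp\left(-\frac1{n-j}\left[\Lambda+\ln\binom nj+\ln\frac1{\zeta_0(j)}\right]\right).
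\tag{2}
$$

Two lines of work go beyond this result. The first treats the training errors more accurately and allows other losses (Graepel et al., 2005; Laviolette et al., 2005; Bazinet et al., 2025). It keeps the term $\ln\binom m{|\mathbf i|}$, which is necessary in the worst case (Hanneke and Kontorovich, 2019).

The second line removes that term for *stable* schemes, whose output does not change when examples outside the compression set are deleted (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). Its sharpest form bounds the risk by $(|\mathbf i|+j)/m+O(m^{-1/2})$ at fixed confidence (Garatti and Campi, 2026).

Both lines use one compression set for all inputs and charge for each of its members. They therefore say little about a decision list with thousands of balls, or about the nearest neighbour rule, which can change under every single deletion. Yet each individual prediction of such a classifier may rest on only one or two examples.

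In this paper every prediction gets its own *local* compression set, and there is no charge for the union of these sets. We obtain the following results for i.i.d. examples and losses in $[0,1]$.

- Theorem 1 is a risk bound in terms of local compression sets. It implies the MS bound and the risk bound of Campi and Garatti (2023), with the same constants.
- Suppose that the local sets have at most $d$ elements, that $\delta\le1/e$, and that the leave-one-out error $L$ is at most $1/2$. Then the risk is at most $L+3\sqrt{(d+1)\Lambda/n}$ (Corollary 2). With a larger constant, $d$ need only bound their average size and $L$ is unrestricted (Theorem 3).
- On a family of noise-free problems, the new bound is $O(m^{-1/2})$. Every reconstruction function of the usual kind has an MS bound of $\Omega(1/\ln m)$ on some member of the family (Proposition 4).
- The width $\sqrt{d\Lambda/n}$ is optimal up to a constant, under the range restrictions of Theorem 6.

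Two limits should be stated at once. The gain over the best earlier bounds comes from local structure, and we claim none over the binomial tail bound of Laviolette et al. (2005) when that structure is not used. Also, for $d\ge1$ our explicit bounds keep a square root even when $L=0$.

## 2. Reconstruction Functions

The training set $S=(z_1,\dots,z_m)$ consists of independent examples $z_a=(x_a,y_a)$ with common distribution $D$. The loss $\ell(h,z)\in[0,1]$ of a classifier $h$ on $z=(x,y)$ is a function of $h(x)$ and $y$. The risk is $R(h)=\mathbf E_{z\sim D}\,\ell(h,z)$. All functions are assumed measurable.

For a set $\mathbf i$ of fewer than $m$ indices, let $\bar{\mathbf i}$ be its complement and let $n=|\bar{\mathbf i}|$. The compression set $z_{\mathbf i}$ lists the corresponding examples in their order in $S$. It determines a countable message set $\mathcal M(z_{\mathbf i})$, with weights $P_{\mathcal M(z_{\mathbf i})}(\sigma)$ of sum at most one. In Equation 1, $\zeta$ may be any nonnegative function of sum at most one. We consider only pairs $(\mathbf i,\sigma)$ for which $\Lambda$ is finite.

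Our reconstruction function has a third argument, an indexed subsample of the remaining examples. For a given pair $(\mathbf i,\sigma)$ we write

$$
h_V=\mathcal R(\sigma,z_{\mathbf i},z_V)\quad\text{for }V\subseteq\bar{\mathbf i},
\qquad\qquad h=h_{\bar{\mathbf i}}.
$$

The learner may choose $(\mathbf i,\sigma)$ in any way after seeing $S$, and it returns $h$.

We call $\mathcal R$ *ordinary* if it ignores its third argument. This is the setting of the MS bound. At the other extreme, any learning algorithm $A$ fits the definition with $\mathbf i=\emptyset$ and $h_V=A(z_V)$.

The leave-one-out error is

$$
L_{\rm loo}=\frac1n\sum_{a\in\bar{\mathbf i}}\ell\big(h_{\bar{\mathbf i}\setminus\{a\}},z_a\big).
$$

The pair $(\mathbf i,\sigma)$ is held fixed in this sum, so the search for it is not repeated. For an ordinary reconstruction function, $L_{\rm loo}$ is the training error outside the compression set.

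## 3. Local Compression Sets

We say that $\mathcal R$ is **$d$-local** if, for every $S$, every $(\mathbf i,\sigma)$, every $U\subseteq\bar{\mathbf i}$ and every input $x$, there is a set $W\subseteq U$ with $|W|\le d$ such that

$$
h_V(x)=h_U(x)\qquad\text{whenever }W\subseteq V\subseteq U.
$$

We call $W$ a local compression set for $x$. Stable compression requires one set $W$ to serve all inputs.

Our main bound needs less than $d$-locality. Its condition concerns only the observed sample, and it allows examples to be discounted.

**Definition.** Fix $S$ and $(\mathbf i,\sigma)$, and let $d\ge0$. A *$(c,d)$-certificate* is a family of weights $w_a\in[0,1]$, $a\in\bar{\mathbf i}$, of sum $c$, with the following two properties. We write $w(W)=\sum_{a\in W}w_a$.

- **(C1)** For each $a\in\bar{\mathbf i}$ there is a set $W_a\subseteq\bar{\mathbf i}\setminus\{a\}$ with $w(W_a)\le d$ such that $\ell(h_V,z_a)\le1-w_a$ whenever $W_a\subseteq V\subseteq\bar{\mathbf i}\setminus\{a\}$.
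- **(C2)** For each example $z$ there is a set $W(z)\subseteq\bar{\mathbf i}$ with $w(W(z))\le d$ such that $\ell(h_V,z)\ge\ell(h,z)$ whenever $W(z)\subseteq V\subseteq\bar{\mathbf i}$.

Consider the zero-one loss with weights in $\{0,1\}$. Condition (C1) says that each of $c$ training examples is classified correctly because of a few other examples. Condition (C2) says that every mistake of $h$ can be blamed on a few examples. Neither condition involves $D$.

If $\mathcal R$ is $d$-local, the weights $w_a=1-\ell(h_{\bar{\mathbf i}\setminus\{a\}},z_a)$ form a $(c,d)$-certificate with

$$
c=n(1-L_{\rm loo}).
\tag{3}
$$

## 4. A Local Sample Compression Risk Bound

A natural approach is to hold out $q$ random examples. This changes the risk by about $dq/n$ and leaves a sampling error of about $\sqrt{\Lambda/q}$, so it gives only the rate $(d\Lambda/n)^{1/3}$. We instead hold out examples that will be predicted correctly, and we count the ways of doing so. The sampling error then becomes $\Lambda/q$.

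Testing held-out examples one after another is the idea of progressive validation (Blum et al., 1999). The mixture over $q$ follows Campi and Garatti (2023). The change of measure is of the kind used in PAC-Bayes proofs.

### 4.1 The General Bound

Fix $(\mathbf i,\sigma)$ and condition on $z_{\mathbf i}$. For a sequence $\mathbf a=(a_0,\dots,a_{q-1})$ of distinct indices in $\bar{\mathbf i}$, define

$$
V_t=\bar{\mathbf i}\setminus\{a_t,\dots,a_{q-1}\},
\qquad
X(\mathbf a)=\prod_{t=0}^{q-1}\frac{1-\ell(h_{V_t},z_{a_t})}{1-R(h_{V_t})}.
$$

We set $X(\mathbf a)=0$ if a numerator vanishes. Otherwise, a vanishing denominator gives $X(\mathbf a)=+\infty$, which happens with probability zero.

The example $z_{a_{q-1}}$ occurs only in the numerator of the last factor. Integrating over it replaces that factor by a number at most one. The same then holds for $z_{a_{q-2}}$ and the preceding factor, and so on. Hence $\mathbf E[X(\mathbf a)\mid z_{\mathbf i}]\le1$.

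Let $Y_q$ be the average of $X(\mathbf a)$ over all $n(n-1)\cdots(n-q+1)$ sequences, and let $Y_0=1$. Choose nonnegative numbers $\mu(0),\dots,\mu(n)$ of sum at most one. They may depend on $\sigma$ and $z_{\mathbf i}$, but not on the other examples.

By Markov's inequality, the event $\sum_q\mu(q)Y_q\ge e^\Lambda$ has conditional probability at most $e^{-\Lambda}$. Summing over $\sigma$ gives at most $\delta\zeta(|\mathbf i|)/\binom m{|\mathbf i|}$, and then summing over $\mathbf i$ gives at most $\delta$. Thus, with probability at least $1-\delta$,

$$
\sum_{q=0}^n\mu(q)\,Y_q<e^\Lambda\qquad\text{for all }(\mathbf i,\sigma).
\tag{4}
$$

It remains to bound $Y_q$ from below for a fixed sample. Take weights $w_a$ and sets $W_a$ satisfying the loss inequality in (C1). Draw $a_0,\dots,a_{q-1}$ in this order. At step $t$, choose among the indices outside

$$
\bigcup_{l<t}\big(\{a_l\}\cup W_{a_l}\big)
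$$

with probability proportional to their weights. Let $M_t$ be the total weight available at step $t$, and assume that it is always positive. The resulting distribution $\nu$ gives a possible sequence the probability $\prod_t w_{a_t}/M_t$.

By construction, $W_{a_t}$ contains none of $a_t,\dots,a_{q-1}$. Hence $W_{a_t}\subseteq V_t\subseteq\bar{\mathbf i}\setminus\{a_t\}$, and the numerator with index $t$ in $X(\mathbf a)$ is at least $w_{a_t}$. Keeping only the sequences that $\nu$ can produce, we get

$$
Y_q\ \ge\ \mathbf E_\nu\prod_{t=0}^{q-1}\frac{M_t}{(n-t)\,(1-R(h_{V_t}))}.
$$

Jensen's inequality now gives

$$
\ln Y_q\ \ge\ \sum_{t=0}^{q-1}\mathbf E_\nu\left[\ln\frac{M_t}{n-t}-\ln\big(1-R(h_{V_t})\big)\right].
\tag{5}
$$

The order of the draws matters. Each draw rules out only the examples on which it relies. The number of examples that rely on it may be huge, but this number never enters the argument.

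Now suppose that the weights form a $(c,d)$-certificate. Put

$$
c_t=c-(d+1)t,
$$

and let $q\ge1$ satisfy $c_{q-1}>d$. Each draw removes weight at most $d+1$, so $M_t\ge c_t>0$ for $t<q$.

Fix an example $z$. Whatever the earlier draws were, $a_l$ falls in $W(z)$ with probability at most $d/c_l$. Therefore $W(z)\subseteq V_t$ with probability at least

$$
p_{t,q}=\prod_{l=t}^{q-1}\left(1-\frac d{c_l}\right).
$$

By (C2), $\mathbf E_\nu\,\ell(h_{V_t},z)\ge p_{t,q}\,\ell(h,z)$. Integrating over $z$ gives $\mathbf E_\nu R(h_{V_t})\ge p_{t,q}R(h)$. The function $r\mapsto-\ln(1-r)$ is convex and increasing, so Equation 5 yields $Y_q\ge\Psi_q(R(h))$, where

$$
\Psi_q(r)=\prod_{t=0}^{q-1}\frac{c_t}{(n-t)\,(1-p_{t,q}\,r)}.
\tag{6}
$$

Set $\Psi_0=1$, and set $\Psi_q=0$ when $q\ge1$ and $c_{q-1}\le d$. Combining these lower bounds with Equation 4 proves our main result.

**Theorem 1.** *For any distribution $D$, any loss with values in $[0,1]$, any reconstruction function, any $\mu$ as above and any $\delta\in(0,1]$, the following holds with probability at least $1-\delta$. For every pair $(\mathbf i,\sigma)$ and every $(c,d)$-certificate for that pair,*

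$$
\sum_{q=0}^n\mu(q)\,\Psi_q\big(R(h)\big)<e^\Lambda .
$$

The left side is nondecreasing in $R(h)$, so a numerical risk bound is obtained by bisection. The certificate, including $c$ and $d$, may be chosen after seeing the data.

### 4.2 An Explicit Form

Fix $d\ge0$ and take $\delta\le1/e$, so that $\Lambda\ge1$. Put

$$
\eta=\sqrt{\frac{(d+1)\Lambda}n},
\qquad
q=\left\lceil\frac{2n\eta}{3(d+1)}\right\rceil .
$$

Let $\mu$ be concentrated at $q$, or be zero if $q>n$.

Consider a $(c,d)$-certificate with $L=1-c/n\le1/2$. We show that $R(h)\le L+3\eta$. This is trivial unless $\eta<c/(3n)$, which we now assume.

Since $(d+1)/n\le\eta^2<\eta/3$, we have $2\eta/3\le(d+1)q/n\le\eta$. In particular $q\le n$. The number $u=(d+1)q/c$ satisfies

$$
\tfrac23\eta\le u\le\min\{2\eta,\tfrac13\}.
$$

Hence $c_q=c(1-u)\ge2c/3$, and $c_{q-1}=c_q+d+1>d$.

Apply $\ln v\ge1-1/v$ to each factor of Equation 6 and use $n-t\le n$. Theorem 1 gives

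$$
\Lambda>q-n\sum_{t<q}\frac1{c_t}+nR(h)\sum_{t<q}\frac{p_{t,q}}{c_t}.
\tag{7}
$$

Comparison with an integral bounds the first sum by $-\ln(1-u)/(d+1)$.

For the second sum, the inequality $1-d/c_l\ge c_{l+1}/c_l$ gives $p_{t,q}\ge(1-d/c_q)\,c_q/c_{t+1}$. Telescoping gives $\sum_{t<q}c_q/(c_tc_{t+1})=q/c$. So the second sum is at least $(1-d/c_q)\,q/c$.

Multiplying Equation 7 by $(d+1)/n$ and using $R(h)\le1$, we obtain

$$
\eta^2>u(1-L)+\ln(1-u)+u\left(R(h)-\frac d{c_q}\right).
$$

For $u\le1/3$ we have $-\ln(1-u)-u\le u^2/(2(1-u))\le3u^2/4$. Consequently,

$$
R(h)-L<\frac{\eta^2}u+\frac{3u}4+\frac d{c_q}.
$$

The sum of the first two terms is convex in $u$ and equals $2\eta$ at both $u=2\eta/3$ and $u=2\eta$. It is thus at most $2\eta$. The last term is at most $3n\eta^2/(2c)\le\eta/2$. This proves the following corollary.

**Corollary 2.** *Fix $d\ge0$ and $\delta\in(0,1/e]$. With probability at least $1-\delta$, every pair $(\mathbf i,\sigma)$ that has a $(c,d)$-certificate with $L=1-c/n\le1/2$ satisfies*

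$$
R(h)\le L+3\sqrt{\frac{(d+1)\Lambda}n}.
$$

*If $\mathcal R$ is $d$-local, this applies with $L=L_{\rm loo}$ whenever $L_{\rm loo}\le1/2$.*

The proof allows $d$ to be a function of $\sigma$ and $z_{\mathbf i}$. The learner can therefore choose $d$ from the data by writing it in the message.

### 4.3 Local Compression Sets That Are Small on Average

Some predictions may need many examples while most need few. Suppose that we have numbers $\ell_a\in[0,1]$ and sets $W_a\subseteq\bar{\mathbf i}\setminus\{a\}$ and $W(z)\subseteq\bar{\mathbf i}$ such that

$$
\begin{gathered}
\ell(h_V,z_a)\le\ell_a\ \text{ for }W_a\subseteq V\subseteq\bar{\mathbf i}\setminus\{a\},
\qquad
\ell(h_V,z)\ge\ell(h,z)\ \text{ for }W(z)\subseteq V\subseteq\bar{\mathbf i},\\
\frac1n\sum_{a\in\bar{\mathbf i}}|W_a|\le d,
\qquad
\mathbf E_{z\sim D}|W(z)|\le d .
\end{gathered}
\tag{8}
$$

Let $L=\frac1n\sum_a\ell_a$. Keep $\eta$ as above, with $\delta\le1/e$, and concentrate $\mu$ at $q=\lceil n\eta/(8(d+1))\rceil$. We show that $R(h)\le L+32\eta$.

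We may assume that $\eta<1/32$ and $R(h)>L$. The number $u=(d+1)q/n$ then satisfies

$$
\eta/8\le u\le\eta/8+\eta^2\le5\eta/32<1/64 .
$$

We use Equations 4 and 5 for the loss $\ell/2$. Set $w_a=1-\ell_a/2$ if $|W_a|+1\le n/(8q)$, and set $w_a=0$ otherwise. By Markov's inequality, at most $8un\le n/8$ indices fall in the second case.

Each draw removes weight at most $n/(8q)$. Hence $M_t\ge n/2-n/8-n/8=n/4$, and at every step each index has conditional probability at most $4/n$. Together with Equation 8, this gives

$$
\mathbf E_\nu\left[1-\frac L2-\frac{M_t}n\right]\le8u+\frac{4t(d+1)}n,
\qquad
\mathbf E_\nu R(h_{V_t})\ge R(h)-\frac{4(q-t)d}n .
$$

The quantity in square brackets is nonnegative, and the logarithm is $4$-Lipschitz on $[1/4,1]$. The function $\varphi(r)=-\ln(1-r/2)$ is convex, and its derivative on $[0,1]$ lies between $1/2$ and $1$. Thus each term of Equation 5 is at least

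$$
\varphi(R(h))-\varphi(L)-32u-\frac{16t(d+1)+4(q-t)d}n
\ \ge\ \frac{R(h)-L}2-48u .
$$

Equation 4 gives $\ln Y_q<\Lambda$, and $\Lambda/q=\eta^2/u$. It follows that

$$
R(h)-L<2\eta^2/u+96u\le16\eta+15\eta .
$$

This proves the following theorem.

**Theorem 3.** *Fix $d\ge0$ and $\delta\in(0,1/e]$. With probability at least $1-\delta$, for every pair $(\mathbf i,\sigma)$ and all numbers and sets satisfying Equation 8,*

$$
R(h)\le\frac1n\sum_{a\in\bar{\mathbf i}}\ell_a+32\sqrt{\frac{(d+1)\Lambda}n}.
$$

## 5. Comparison with Earlier Risk Bounds

Throughout this section we use the zero-one loss. When $d=0$ and $c$ is an integer, Equation 6 becomes

$$
\Psi_q(r)=\frac{\binom cq}{\binom nq}\,(1-r)^{-q}\qquad(0\le q\le c).
\tag{9}
$$

### 5.1 Comparison with Ordinary Sample Compression Bounds

Let $\mathcal R$ be ordinary, and let $h$ make $j<n$ errors outside its compression set. Give weight one to the correctly classified examples and weight zero to the others. With all local sets empty, this is an $(n-j,0)$-certificate.

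Choose $\zeta=\zeta_0$ and $\mu(q)=\zeta_0(n-q)$. The single term $q=n-j$ of Theorem 1 says that

$$
\zeta_0(j)\binom nj^{-1}\big(1-R(h)\big)^{-(n-j)}<e^\Lambda .
$$

Solving for $R(h)$ gives exactly Equation 2. The terms with $q<n-j$ are positive, so the full sum gives a strictly smaller bound.

Equation 9 is the factorial moment ratio of Schmidt et al. (1995). As they observed, it is at least as strong as the Chernoff bound. Indeed, for $\theta\ge0$ and $r<1$,

$$
(1+\theta)^c=\sum_q\Psi_q(r)\binom nq\theta^q(1-r)^q
\le\big(1+\theta(1-r)\big)^n\max_q\Psi_q(r).
$$

Take $\mu$ uniform on $\{0,\dots,n\}$ and optimize $\theta$. When $R(h)\ge j/n$, we obtain

$$
n\,\mathrm{kl}\big(j/n\,\|\,R(h)\big)\le\Lambda+\ln(n+1),
$$

where $\mathrm{kl}$ is the binary relative entropy. This is the relative entropy bound of Bazinet et al. (2025), with $n+1$ in place of $2\sqrt n$.

### 5.2 Comparison with Stable Compression Bounds

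Let $A$ be an algorithm with a stable compression set $K$, so that $A(z_V)=A(S)$ whenever $V\supseteq K$. Take $\mathbf i=\emptyset$, $\zeta(0)=1$, a single message, and $h_V=A(z_V)$.

Let $k$ count the examples that lie in $K$ or are misclassified. Give these examples weight zero and all others weight one. Use $K$ for every set $W(z)$ and for every $W_a$ with $w_a=1$, and leave the other sets $W_a$ empty. This is an $(m-k,0)$-certificate.

With $\mu$ uniform on $\{1,\dots,m\}$, Theorem 1 reads

$$
\frac\delta m\sum_{l=k}^{m-1}\frac{\binom lk}{\binom mk}\big(1-R(h)\big)^{-(m-l)}<1 .
$$

This is the risk bound of Campi and Garatti (2023). Garatti and Campi (2026) obtain their sharper margin by changing the weights of these terms, which corresponds here to another choice of $\mu$.

Both earlier theories thus belong to the case $d=0$. That case forces us to discard every example on which some prediction relies. When $d>0$, these examples can still count as evidence that the risk is small.

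### 5.3 Problems on Which a Single Compression Set Is Costly

Fix $\delta\le1/e$ and let $N=\lfloor2m/\ln m\rfloor$. Let $x$ be uniform on $N$ distinct points, and let $y=f(x)$ for a Boolean function $f$.

The nearest neighbour rule is $1$-local (see Section 6.2). It errs on a left-out example only if that input occurs once in $S$. Hence

$$
\mathbf E\,L_{\rm loo}\le(1-1/N)^{m-1}\le2/\sqrt m .
$$

By Markov's inequality, the bound of Corollary 2 with $\Lambda=\ln(1/\delta)$ is $O(m^{-1/2})$ with probability at least $1-\delta$. For this particular problem, the Good–Turing bound of McAllester and Schapire (2000) gives the same order. We use the problem only to compare compression bounds.

Now fix any ordinary reconstruction function, together with its message distribution and $\zeta$. Draw $f$ uniformly at random and condition on the inputs. A *description* consists of a set $\mathbf i$, a labelling of its inputs, and a message. Define its length as

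$$
\lambda=|\mathbf i|\ln2+\Lambda-\ln(1/\delta).
$$

The numbers $e^{-\lambda}$ sum to at most one, so at most $e^{N/16}$ descriptions have $\lambda\le N/16$. Each description names a classifier that is independent of $f$. By Hoeffding's inequality, that classifier has risk at most $1/4$ with probability at most $e^{-N/8}$.

Averaging over $f$, we find a fixed $f$ with the following property. With probability at least $1-e^{-N/16}$, every description with $\lambda\le N/16$ has risk above $1/4$. A valid risk bound exceeds $1/4$ on all such descriptions drawn from $S$, except with probability $\delta$.

For the longer descriptions, note that both the MS bound and the binomial tail bound of Laviolette et al. (2005) are at least $1-e^{-\Lambda/n}$.

- If $|\mathbf i|\le m/2$, then $\binom m{|\mathbf i|}\ge2^{|\mathbf i|}$. So $\Lambda\ge\lambda/2>N/32$, and $\Lambda/n=\Omega(1/\ln m)$.
- If $|\mathbf i|>m/2$, then $\binom m{|\mathbf i|}\ge2^n$. So $\Lambda/n\ge\ln2$.

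Finally, consider a stable scheme without messages and take $\zeta=\zeta_0$. Then $\lambda=O((|\mathbf i|+1)\ln m)$, so a long description has $|\mathbf i|=\Omega(m/\ln^2m)$. The bounds of Campi and Garatti (2023) and Garatti and Campi (2026) are at least $|\mathbf i|/m$. We have proved the following separation.

**Proposition 4.** *Fix $\delta\le1/e$ and consider the problems above as $m\to\infty$.*

1. *For every $f$, the bound of Corollary 2 for the nearest neighbour rule is $O(m^{-1/2})$ with probability at least $1-\delta$.*
2. *For every ordinary reconstruction function and message distribution, there is an $f$ such that, with probability at least $1-\delta-o(1)$, the MS bound and the binomial tail bound are $\Omega(1/\ln m)$ for all $(\mathbf i,\sigma)$.*
3. *For every stable scheme without messages, there is an $f$ such that, with probability at least $1-\delta-o(1)$, the two stable compression bounds just cited are $\Omega(1/\ln^2m)$.*

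## 6. Risk Bounds for Decision Lists and Nearest Neighbours

For a $d$-local reconstruction function, Equation 3 holds for every loss. In particular it holds for $\ell/2$ and $(1-\ell)/2$, whose leave-one-out errors never exceed $1/2$. Applying Corollary 2 to both gives a two-sided bound.

**Corollary 5.** *If $\mathcal R$ is $d$-local and $\delta\le1/e$, then with probability at least $1-2\delta$ every pair $(\mathbf i,\sigma)$ satisfies*

$$
|R(h)-L_{\rm loo}|\le6\sqrt{\frac{(d+1)\Lambda}n}.
$$

### 6.1 DLMs with a Ranked Tail

Consider a DLM made of a *head* followed by a *tail*. The head and the default value are described by $(z_{\mathbf i},\sigma)$. They may be found by any method, including the greedy algorithm of Marchand and Sokolova, whose message distributions can be used for the head.

The tail is built from $z_V$. A fixed rule, which may depend on $(z_{\mathbf i},\sigma)$, looks at an ordered pair of examples and either rejects it or assigns it a ball, an output label and a real rank. For instance, it may accept a centre and a border of opposite labels and rank the ball by its radius. The tail lists all accepted balls by increasing rank, with ties broken by the indices.

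This reconstruction function is $2$-local. If the head decides $x$, or if no ball covers $x$, take $W=\emptyset$. Otherwise let $W$ be the pair that defines the first tail ball covering $x$. Deleting other examples only removes other balls, so this ball remains the first to cover $x$.

Let $\delta\le1/e$. By Corollary 2, with probability at least $1-\delta$, every such DLM with $L_{\rm loo}\le1/2$ satisfies

$$
R(h)\le L_{\rm loo}+3\sqrt{3\Lambda/n}.
$$

The tail may contain on the order of $m^2$ balls and involve every training example, yet none of these balls is charged in $\Lambda$. The same argument applies to holes. For half-spaces built from three examples, it applies with $d=3$.

### 6.2 Nearest Neighbour Rules

Let $h_V(x)$ be any function of $x$ and its $d$ nearest neighbours in $z_V$, or of all of $z_V$ if $|V|<d$. Break distance ties by the indices. The neighbours form a local compression set, so this rule is $d$-local in every metric space.

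For a fixed metric and $\delta\le1/2$, Corollary 5 gives, with probability at least $1-\delta$,

$$
|R(h)-L_{\rm loo}|\le6\sqrt{\frac{(d+1)\ln(2/\delta)}m}.
\tag{10}
$$

Rogers and Wagner (1978) and Devroye and Wagner (1979) bounded the mean square of this difference by $O(d/m)$. That gives only a polynomial dependence on $1/\delta$, which is too weak for a union bound over compression sets.

The exponential bounds of Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) contain a geometric constant that grows exponentially with the dimension. Bax et al. (2019) avoid that constant with a different estimator, based on inclusion and exclusion, whose width at fixed confidence is $O(\sqrt{(d+\ln m)/m})$. Equation 10 concerns the leave-one-out error itself and contains neither the dimension nor $\ln m$. We do not know of an earlier exponential bound with these properties.

Corollary 5 also allows the metric to be learned from the same data. Selected attributes can be written in $\sigma$, and examples used to fit the metric can be placed in $z_{\mathbf i}$.

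## 7. Tightness of the Bound

In our explicit bounds, $d$ multiplies all three parts of $\Lambda$. We now show that this cannot be avoided for the zero-one loss. One case uses examples to transmit bits, as in the lower bound of Hanneke and Kontorovich (2019).

Take integers $1\le d\le m/2$, $0\le k\le m/8$ and $s\ge0$, and let $0<\delta<2^{-7}$. We allow compression sets of size $k$ and $2^s$ messages. Put

$$
\Lambda_0=\ln\binom mk+s+\ln\frac1\delta .
$$

Let $v=\lfloor\log_2(m/(4k))\rfloor\ge1$ if $k\ge1$, and let $v=0$ otherwise. Define

$$
t_0=\max\{s,\ kv,\ \lceil\log_2(1/\delta)\rceil-7\}\ge1 .
$$

We have $\ln\binom mk\le4kv$ and $\ln(1/\delta)\le6t_0$, so $\Lambda_0\le11t_0$. Finally, set

$$
m_2=\lfloor m/2\rfloor,\qquad
t=\min\{t_0,\lfloor m_2/d\rfloor\},\qquad
g=\lfloor m_2/(dt)\rfloor .
$$

We call the last $m_2$ examples the second half of $S$, and the others its first half.

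**The construction.** An input is a uniform triple $(r,e,\xi)\in\{1,\dots,t\}\times\{1,\dots,g\}\times\{0,1\}^v$. We call $r$ its *group* and $(r,e)$ its *cell*. The label is an independent fair bit, so every classifier has risk $1/2$.

The pair $(z_{\mathbf i},\sigma)$ determines a key $\kappa\in\{0,1\}^t$, in a way specified below. To classify $x$, the rule $h_V$ takes the first $d$ second-half examples of $z_V$ in the cell of $x$, or all of them if there are fewer. It outputs the sum of their labels and $\kappa_r$, modulo two. This rule is $d$-local. We will always choose $\mathbf i$ within the first half.

**The fluctuation within a group.** Score a left-out example $+1$ if it is classified correctly and $-1$ otherwise. Let $T_r$ be the total score of the second-half examples of group $r$ when $\kappa_r=0$. For a general key, this total is $(-1)^{\kappa_r}T_r$.

Consider a cell with $b$ second-half examples. Its first $\min\{b,d+1\}$ examples all have the same score, determined by the parity of their labels. Each later example has an independent fair score. Given the inputs, the $T_r$ are therefore independent weighted sums of fair signs. Each cell with $b\ge d$ contributes at least $d^2$ to the variance.

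The count $b$ is binomial with mean at least $d$. A binomial variable reaches the integer part of its mean with probability at least $1/2$, so $b\ge d$ with probability at least $1/2$. It follows that, with probability at least $1/3$, at least $g/4$ cells of a given group have $b\ge d$.

A weighted sum $T$ of fair signs satisfies $\mathbf ET^4\le3(\mathbf ET^2)^2$. By the Paley–Zygmund inequality, $T^2\ge\mathbf ET^2/4$ with probability at least $3/16$. Hence $|T_r|\ge d\sqrt g/4$ with probability at least $1/16$.

The fraction of groups with this property has mean at least $1/16$, so it is at least $1/32$ with probability at least $1/32$. Since $g\ge m_2/(2dt)$, with probability at least $1/32$ we have

$$
\sum_{r=1}^t|T_r|\ \ge\ \frac{td\sqrt g}{128}\ \ge\ \frac1{128}\sqrt{\frac{dt\,m_2}2}.
\tag{11}
$$

**The choice of key.** Call a key *good* if $(-1)^{\kappa_r}T_r=|T_r|$ for every $r$. We specify the key according to a term that attains the maximum in $t_0$.

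1. If $t_0=s$, the message supplies the key. A good key is always available.
2. If $t_0=kv$, the key consists of the first $t$ bits of the concatenated words $\xi$ of $z_{\mathbf i}$. Scanning independent examples finds $k$ prescribed words, in order, in expected time $k2^v\le m/4$. Given the second half, the first half therefore supplies a good key with probability at least $1/2$.
3. Otherwise, the key is zero. Given the inputs and the values $|T_r|$, it is good with probability at least $2^{-t}$.

In the first and third cases, $\mathbf i$ consists of the first $k$ indices.

Neither these choices nor the rule use the labels of the first half. The first-half examples outside $\mathbf i$ thus have a nonnegative total score with conditional probability at least $1/2$.

In the three cases, all the required events occur together with probability at least $2^{-6}$, $2^{-7}$ and $2^{-t_0-6}$ respectively. Each of these numbers exceeds $\delta$ in its case. On that event,

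$$
R(h)-L_{\rm loo}\ge\frac1{2m}\sum_{r=1}^t|T_r|.
$$

Combining this with Equation 11 and $dt\ge\min\{d\Lambda_0/11,\ m_2/2\}$ proves the following theorem.

**Theorem 6.** *There is a universal constant $\alpha>0$ with the following property. Let $1\le d\le m/2$, $0\le k\le m/8$ and $s\ge0$ be integers, and let $0<\delta<2^{-7}$. There are a distribution and a $d$-local reconstruction function with $2^s$ messages such that, with probability greater than $\delta$, some pair $(\mathbf i,\sigma)$ with $|\mathbf i|=k$ satisfies, for the zero-one loss,*

$$
R(h)-L_{\rm loo}\ \ge\ \alpha\min\left\{1,\ \sqrt{\frac dm\left(\ln\binom mk+s+\ln\frac1\delta\right)}\right\}.
$$

For $\zeta(k)=1$ and uniform messages, this matches Corollary 2 up to a constant factor. For $d>m/2$, the construction with $\lfloor m/2\rfloor$ in place of $d$ already gives a gap of constant size. The theorem concerns bounds that add a width to the leave-one-out error. It does not rule out better estimators of the risk.

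## 8. Conclusion and Open Problems

We have shown that a sample compression risk bound does not need one small set of examples that determines the whole classifier. It is enough that each prediction has a small set of its own. The resulting bound contains the MS bound and the stable compression risk bound of Campi and Garatti. It remains informative for classifiers that use the entire sample, and its width has the optimal order in the range covered by Theorem 6.

Two questions remain. First, when $d\ge1$ and the leave-one-out error is zero, our explicit bounds are still of order $\sqrt{d\Lambda/n}$. The lower bound uses errors near $1/2$, so a rate close to $d\Lambda/n$ may be possible in this case.

Second, we still pay the full description cost for the greedy head of a DLM, because the order of its features depends on counts taken over the whole sample. It would be useful to find a local rule that ranks features as well as the greedy algorithm does.
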